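# Global convergence of the adaptive two-point stepsize gradient algorithm in exact arithmetic

Claude

*Autonomous unpublished manuscript*

Dai and Zhang proved $\liminf\|g_k\|=0$ for their adaptive two-point stepsize gradient algorithm under a finite-precision convention, and asked whether the algorithm converges in exact arithmetic. We show that the answer depends on $L$, the number of non-improving iterations after which the reference value is reset. Assume that the level set is bounded. If $L=1$, the whole gradient sequence tends to zero for every $C^1$ function; under the finite-precision convention this holds for all $L$. If $L\le3$, the iterates converge to a stationary point for a generic $C^2$ function of $n\ge2$ variables, provided that backtracking uses a fixed factor or quadratic interpolation, and that the lower stepsize safeguard is at most the reciprocal of a Lipschitz constant of the gradient. Both bounds on $L$ are sharp for a range of the other parameters that contains the published values: the algorithm can fail on a smooth strongly convex function if $L\ge2$, and on an open set of strongly convex functions if $L\ge4$.

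**Keywords:** unconstrained optimization, two-point stepsize gradient method, nonmonotone line search, global convergence, genericity

**AMS subject classification:** 65K05, 90C30

## 1. Introduction

For the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

the two-point stepsize gradient method of Barzilai and Borwein [1] is

$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\frac{s_{k-1}^{\mathrm T}s_{k-1}}{s_{k-1}^{\mathrm T}y_{k-1}}. \tag{1.2}$$

Here $g=\nabla f$, $g_k=g(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. We write $f_k=f(x_k)$ and use the Euclidean norm.

The method converges $R$-linearly on strictly convex quadratics [6], but it can cycle on a strongly convex function [4]. It is usually globalized by the nonmonotone line search of Grippo, Lampariello and Lucidi [10]; see [3,15]. Building on an idea of Toint [16], Dai and Zhang [7] introduced a more permissive search. It compares the first trial point with a reference value that is reset when the best function value has not improved for $L$ iterations, and sometimes after a long run of accepted steps. The result is the adaptive two-point stepsize gradient (ATSG) algorithm.

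Theorem 3.2 of [7] gives $\liminf\|g_k\|=0$ for a $C^2$ function with a bounded level set. Its proof uses the convention that every improvement of the best value is at least the machine precision, and convergence without this convention is left open. Jiang and Dai [12] likewise prove convergence in the numerical sense for the related rule of Dai and Fletcher [5]. Hager and Zhang [11] obtain the $\liminf$ conclusion in exact arithmetic when the reference value is infinitely often no larger than the recent maximum of $f$. They enforce this by changing the algorithm, so that only improvements of a fixed size $\Delta>0$ count. Other general analyses assume that the permitted increase tends to zero on average [9], or that the reference value is a recent maximum [14]. None of these hypotheses is guaranteed by ATSG, whose reference value may stay fixed forever.

This paper answers the question for the unmodified algorithm. The level set is assumed bounded throughout.

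1. If $L=1$ and $f\in C^1$, then $\lim\|g_k\|=0$. For general $L$ the same holds whenever the reference value is reset infinitely often, and hence under the convention of [7] (theorem 3.2). This full limit was considered unattainable in [7].
2. If $L\le3$, $n\ge2$ and $f$ is a generic $C^2$ function, then $\{x_k\}$ converges to a stationary point (theorem 4.7). We assume that backtracking uses a fixed factor or quadratic interpolation, as in the code of [7], and that $1/\alpha_{\min}$ is a Lipschitz constant of $g$ on the level set, where $\alpha_{\min}$ is the lower stepsize safeguard. The generic class does not depend on the starting point, and a suitable arbitrarily small random perturbation of any $C^2$ function belongs to it almost surely.
3. Under parameter conditions met by the values in [7], even $\liminf\|g_k\|=0$ can fail for a strongly convex $C^\infty$ function if $L\ge2$, and for a $C^2$-open set of strongly convex functions if $L\ge4$ (theorem 5.1).

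In this setting the value $L=3$, used in the experiments of [7], is therefore the largest one that gives convergence for generic functions.

## 2. The adaptive two-point stepsize gradient algorithm

The parameters are $\delta\in(0,1)$, $0<\alpha_{\min}<\alpha_{\max}$, $0<\sigma_1<\sigma_2<1$, $\gamma_1,\gamma_2\ge1$, and integers $P>M>L\ge1$. Put

$$m_k=\max\{f_j:\ \max(1,k-M+1)\le j\le k\},$$

which is called $f_{\max}$ in [7]. We restate algorithms 2.1 and 3.1 of [7] with zero stopping tolerance and with denominators cleared.

**Algorithm 2.1** (ATSG).

*Step 0.* Choose $x_1$ and $\alpha_1^{(1)}\in[\alpha_{\min},\alpha_{\max}]$. Set $k=1$, $l=p=0$ and $f_{\min}=f_{\rm c}=f_{\rm r}=f_1$.

*Step 1.* Stop if $g_k=0$.

*Step 2.*
(i) If $l=L$, set $l=0$, and set $f_{\rm r}=f_{\rm c}$ when $m_k-f_{\min}>\gamma_1(f_{\rm c}-f_{\min})$ and $f_{\rm r}=m_k$ when not.
(ii) If $p>P$, $m_k>f_k$ and $f_{\rm r}-f_k\ge\gamma_2(m_k-f_k)$, set $f_{\rm r}=m_k$.

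*Step 3.* If

$$f(x_k-\alpha_k^{(1)}g_k)\le f_{\rm r}-\delta\alpha_k^{(1)}\|g_k\|^2, \tag{2.1}$$

set $\alpha_k=\alpha_k^{(1)}$ and increase $p$ by one. Otherwise set $p=0$, generate trials $\alpha_k^{(i+1)}\in[\sigma_1\alpha_k^{(i)},\sigma_2\alpha_k^{(i)}]$ for $i=1,2,\dots$, and let $\alpha_k$ be the first of them with

$$f(x_k-\alpha_kg_k)\le\min\{m_k,f_{\rm r}\}-\delta\alpha_k\|g_k\|^2. \tag{2.2}$$

*Step 4.* Set $x_{k+1}=x_k-\alpha_kg_k$. If $f_{k+1}<f_{\min}$, set $f_{\min}=f_{\rm c}=f_{k+1}$ and $l=0$. Otherwise increase $l$ by one and set $f_{\rm c}=\max\{f_{\rm c},f_{k+1}\}$.

*Step 5.* Let $\alpha_{k+1}^{(1)}$ be $\alpha_{\max}$ if $s_k^{\mathrm T}y_k\le0$, and the projection of $s_k^{\mathrm T}s_k/s_k^{\mathrm T}y_k$ onto $[\alpha_{\min},\alpha_{\max}]$ otherwise. Increase $k$ by one and return to Step 1.

We always assume that $f\in C^1(\mathbb R^n)$, that $\Omega=\{x:f(x)\le f_1\}$ is bounded, and that the algorithm does not stop at a stationary point. All trial points generated from points of $\Omega$ then lie in a fixed closed ball $B\supset\Omega$.

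Let $r_k$ be the value of $f_{\rm r}$ after Step 2 of iteration $k$, and let $r_0=f_1$. We call $k$ a *reset* if Step 2 makes an assignment to $f_{\rm r}$. We call $k$ a *record* if $f_k<f_j$ for all $j<k$.

**Lemma 2.2.** *Every line search terminates, and the following hold.*

(a) *$f_k\le r_k$ for all $k$. At a reset $r_k\le m_k$, and at every other index $r_k=r_{k-1}$.*

(b) *The iterates lie in $\Omega$, the numbers $U_k=\max\{r_k,m_k\}$ are nonincreasing with a finite limit $U$, and*

$$f_{k+1}\le U_k-\delta\alpha_k\|g_k\|^2. \tag{2.3}$$

(c) *Any $L$ consecutive indices include a record or a reset.*

*Proof.* By induction, each of $r_{k-1}$, $f_{\rm c}$ and $m_k$ is at least $f_k$. Hence $r_k\ge f_k$, and (2.2) holds for all small stepsizes. Step 2 selects $f_{\rm c}$ only if $m_k-f_{\min}>\gamma_1(f_{\rm c}-f_{\min})\ge f_{\rm c}-f_{\min}$. This gives (a).

Either acceptance test implies (2.3). Thus $m_{k+1}\le U_k$ and $r_{k+1}\le\max\{r_k,m_{k+1}\}\le U_k$. Since $U_1=f_1$ and $f$ is bounded below on $\Omega$, (b) follows.

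The counter $l$ never exceeds $L$. If none of $k,\dots,k+L-1$ were a record or a reset, we would have $l=L$ at the start of iteration $k+L-1$, making that index a reset. This proves (c). □

## 3. Global convergence for continuously differentiable functions

**Lemma 3.1.** *If $\alpha_k\|g_k\|^2\to0$ along an infinite index set $\mathcal K$, then for every fixed $j\ge0$ we have $g_{k+j}\to0$ and $x_{k+j}-x_k\to0$ along $\mathcal K$. Moreover, if $f\in C^2$, there is $\underline\alpha\in(0,\alpha_{\min}]$ such that $\alpha_k\ge\underline\alpha$ for all $k$.*

*Proof.* If $\alpha_k<\alpha_{\min}$, some trial $\beta\le\alpha_k/\sigma_1$ was rejected. The reference values in (2.1) and (2.2) are at least $f_k$, so $f(x_k-\beta g_k)>f_k-\delta\beta\|g_k\|^2$. The mean value theorem gives $\xi_k\in B$ with

$$\|g(\xi_k)-g_k\|>(1-\delta)\|g_k\|,\qquad \|\xi_k-x_k\|\le\alpha_k\|g_k\|/\sigma_1. \tag{3.1}$$

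If $g$ is $\Lambda$-Lipschitz on $B$, this implies $\alpha_k>\sigma_1(1-\delta)/\Lambda$, which proves the last assertion.

Suppose that $\|g_k\|$ is bounded away from zero on an infinite subset of $\mathcal K$. Then $\alpha_k\to0$ on that subset, and (3.1) contradicts the uniform continuity of $g$ on $B$. So $g_k\to0$ along $\mathcal K$. Since $\|s_k\|\le\alpha_{\max}\|g_k\|$, uniform continuity and induction on $j$ finish the proof. □

The backward step in the next proof comes from [10]. The records allow us to use it without any bound on the gaps between resets.

**Theorem 3.2.** *Let $f\in C^1$ and let $\Omega$ be bounded. If $L=1$, or if there are infinitely many resets, then $\{f_k\}$ converges and*

$$\lim_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

*Proof.* *Case 1: there are infinitely many resets.* Call an infinite index set *high* if $f_k\to U$ along it. Along a high set $\mathcal K$, (2.3) gives

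$$\delta\alpha_{k-1}\|g_{k-1}\|^2\le U_{k-1}-f_k\to0.$$

By lemma 3.1, $g_k\to0$ and $x_{k\pm1}-x_k\to0$ along $\mathcal K$. So the translates $\mathcal K\pm1$ are high. Finite unions and infinite subsets of high sets are also high. Consequently every infinite set lying within a bounded distance of a high set is high. It suffices to show that the set of all indices is high.

At a reset $m_k=U_k$. The indices at which these maxima are attained form a high set, and every reset is within $M$ of one of them. Thus the set of resets is high. If there are finitely many records, lemma 2.2(c) completes the argument.

Suppose that there are infinitely many records. By lemma 2.2(c), the first record at or after any given reset lies within $L$ of some reset. So some infinite set of records is high. The values at the records decrease, and hence the set of all records is high. Applying lemma 2.2(c) again, we find that the set of all indices is high.

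*Case 2: $L=1$ and there are finitely many resets.* Every large $k$ is a record, so $f_k$ eventually decreases strictly and converges. Since $M\ge2$, we have $m_k>f_k$ for large $k$, and $m_k-f_{k+1}\to0$. Also $r_k$ is eventually a constant $r$. The difference $r-f_k$ is then nonnegative and strictly increasing, so it is eventually bounded away from zero.

The last two conditions in Step 2(ii) therefore hold for all large $k$. As no reset occurs, $p\le P$ for these $k$. Hence, among any $P+1$ consecutive large indices, there is one at which the first trial is rejected. Along these indices (2.2) gives $\delta\alpha_k\|g_k\|^2\le m_k-f_{k+1}\to0$. Lemma 3.1 now yields (3.2). □

**Corollary 3.3.** *Let $f\in C^1$, let $\Omega$ be bounded and let $L$ be arbitrary. If every decrease of $f_{\min}$ is at least a fixed $\varepsilon>0$, then (3.2) holds.*

*Proof.* There are finitely many records, and so by lemma 2.2(c) there are infinitely many resets. □

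The corollary replaces $C^2$ by $C^1$ and $\liminf$ by $\lim$ in [7, theorem 3.2]. The obstacle to (3.2) suggested in [7] is a subsequence with $f_{k_i}=f_1$. No such subsequence exists, because (2.3) gives $f_k<f_1$ for $k\ge2$.

## 4. Global convergence for generic functions

It remains to study runs with finitely many resets. In this section we make the following assumption.

**Assumption 4.1.**

(a) $f\in C^2$, and $\|g(x)-g(y)\|\le\|x-y\|/\alpha_{\min}$ for $x,y\in\Omega$.

(b) There is a fixed $\sigma\in[\sigma_1,\sigma_2]$ such that each new trial $\alpha_k^{(i+1)}$ is either $\sigma\alpha_k^{(i)}$ or the quadratic interpolation step, which is defined by

$$f(x_k-\alpha_k^{(i)}g_k)=f_k-\Big(\alpha_k^{(i)}-\frac{(\alpha_k^{(i)})^2}{2\alpha_k^{(i+1)}}\Big)\|g_k\|^2 .$$

The choice between the two alternatives in (b) is arbitrary. The code of [7] satisfies (b) with $\sigma=1/2$ and uses $\alpha_{\min}=10^{-30}$.

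Let $K$ be the countable field $\mathbb Q(\alpha_{\max},\sigma)$, and let $\operatorname{td}$ denote transcendence degree over $K$. Adjoining a vector to a field means adjoining its coordinates.

**Definition 4.2.** A function $f\in C^2(\mathbb R^n)$ is *generic* if, for every finite set $W\subset\mathbb R^n$,

$$\operatorname{td}K\big(w,\ f(w),\ g(w):\ w\in W\big)\ge(n+1)|W|. \tag{4.1}$$

Thus the $(2n+1)|W|$ numbers in (4.1) satisfy at most $n|W|$ independent polynomial equations over $K$, one for each coordinate that can be varied. This is a form of multijet transversality, and a similar transcendence condition was used by Le Gal [13]. We include the proof that it is typical.

Let $C_b^2$ be the Banach space of $C^2$ functions that are bounded together with their first and second derivatives. List the functions $x^\beta e^{-\|x\|^2}$, with $\beta$ a multi-index, as $h_1,h_2,\dots$. Choose any $c_i>0$ with $\sum c_i\|h_i\|_{C_b^2}<\infty$; this sum may be arbitrarily small.

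**Lemma 4.3.** *Let $f\in C^2(\mathbb R^n)$. Then $f+h$ is generic for all $h$ in a dense $G_\delta$ subset of $C_b^2$. If the $\xi_i$ are independent and uniform on $[-1,1]$, then $f+\sum c_i\xi_ih_i$ is generic with probability one.*

*Proof.* For $N$ distinct points $w=(w_1,\dots,w_N)$, put $d=(n+1)N$. Let $J_F(w)\in\mathbb R^d$ collect the values and gradients of a function $F$ at these points. If $f+h$ is not generic, some $(w,J_{f+h}(w))$ lies in a real algebraic set $Y$ that is defined over $K$ and has dimension less than $d$. There are countably many such $Y$, and each is a finite union of smooth manifolds of dimension less than $d$.

Fix $N$, $Y$ and an integer $\nu\ge1$. Let $E$ be the set of $h$ for which the above occurs with $\|w_i\|\le\nu$ and $\|w_i-w_j\|\ge1/\nu$ for $i\ne j$. By compactness, $E$ is closed.

Let $\Pi$ be the span of the $h_i$ with $|\beta|\le2N-1$. By Hermite interpolation, the linear map $H(w):\Pi\to\mathbb R^d$, $\pi\mapsto J_\pi(w)$, is onto. Fix $h_0\in C_b^2$. On the open set of $w$ where a given $d\times d$ submatrix $H'(w)$ is invertible, split $H=(H',H'')$ and $\pi=(\pi',\pi'')$. The condition $(w,J_{f+h_0+\pi}(w))\in Y$ becomes

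$$\pi'=H'(w)^{-1}\big(y-J_{f+h_0}(w)-H''(w)\pi''\big),\qquad (w,y)\in Y.$$

For fixed $\pi''$, the right side is a $C^1$ map from manifolds of dimension less than $d$ into $\mathbb R^d$, so its image is null. Applying Fubini's theorem to each of the finitely many submatrices, we see that $\{\pi\in\Pi:h_0+\pi\in E\}$ is null.

Hence $E$ has empty interior. Conditioning on the $\xi_i$ with $h_i\notin\Pi$ shows that it also has probability zero. Taking the countable union of the sets $E$ and using Baire's theorem proves the lemma. □

We next extract a limiting orbit from a run that does not satisfy (3.2).

**Lemma 4.4.** *Suppose that assumption 4.1 holds and (3.2) fails. Then there are points $z_j\in\Omega$ $(j\le1)$ and a number $f_*$ with the following properties. For $j\le0$, the steps $u_j=z_{j+1}-z_j$ are nonzero and*

$$g(z_j)=-\lambda_ju_j,\qquad 1/\alpha_{\max}\le\lambda_j\le1/\underline\alpha .$$

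*For $j\le0$ there are also numbers $t_{j,1}\ge\dots\ge t_{j,N_j}=1$ such that:*

(a) *any $L$ consecutive indices $j\le0$ include one with $f(z_j)=f_*$;*

(b) *we have*

$$\lambda_{j-1}\|u_{j-1}\|^2\le\lambda_j\,u_{j-1}^{\mathrm T}\big(u_{j-1}/t_{j,1}+u_j\big), \tag{4.2}$$

*and if the inequality is strict then $\lambda_j=t_{j,1}/\alpha_{\max}$;*

(c) *for $i<N_j$, either $t_{j,i+1}=\sigma t_{j,i}$ or*

$$f(z_j+t_{j,i}u_j)=f(z_j)-\lambda_j\|u_j\|^2\Big(t_{j,i}-\frac{t_{j,i}^2}{2t_{j,i+1}}\Big). \tag{4.3}$$

*Proof.* Take a sequence of indices $k$ along which $\|g_k\|$ is bounded away from zero. Since $\alpha_k\ge\underline\alpha$, the number of trials per iteration is bounded. Pass to a diagonal subsequence such that, for each $j\in\mathbb Z$, iteration $k+j$ eventually has a fixed number $N_j$ of trials and

$$x_{k+j}\to z_j,\qquad 1/\alpha_{k+j}\to\lambda_j,\qquad \alpha_{k+j}^{(i)}/\alpha_{k+j}\to t_{j,i}.$$

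Then $g(z_j)=-\lambda_ju_j$. If $g(z_j)=0$ for some $j\le0$, all later points equal $z_j$, contrary to $g(z_0)\ne0$.

By theorem 3.2 there are finitely many resets. So any $L$ consecutive large indices include a record. The values at the records converge to $f_*=\inf f_k$, which gives (a).

By assumption 4.1(a), Step 5 never increases a positive quotient $s_k^{\mathrm T}s_k/s_k^{\mathrm T}y_k$. Hence $s_{k-1}^{\mathrm T}y_{k-1}\le\|s_{k-1}\|^2/\alpha_k^{(1)}$, with equality unless $\alpha_k^{(1)}=\alpha_{\max}$. In the limit this is (b). Likewise (c) is the limit of assumption 4.1(b). □

Since $t_{j,1}\ge1$, (4.2) implies

$$\lambda_{j-1}\|u_{j-1}\|^2\le\lambda_j\,u_{j-1}^{\mathrm T}(u_{j-1}+u_j). \tag{4.4}$$

In particular $u_{j-1}+u_j\ne0$, so any three consecutive points of the orbit are distinct.

The next lemma restricts returns after three steps. In one variable (1.2) is the secant method, which is known to have no cycles of period two or three [2,8]. We need a statement that holds in every dimension and allows shortened steps.

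**Lemma 4.5.** *Let $\kappa=1+3\underline\alpha/(4\alpha_{\max})$. If $j\le-3$ and $z_{j+3}=z_j$, then $\lambda_{j+3}\ge\kappa\lambda_j$.*

*Proof.* Relabel $j,\dots,j+3$ as $0,\dots,3$. Then $u_0+u_1+u_2=0$ and $\lambda_3u_3=\lambda_0u_0$. Three applications of (4.4) give

$$\lambda_0\|u_0\|^2\le-\lambda_1u_0^{\mathrm T}u_2,\qquad \lambda_1\|u_1\|^2\le-\lambda_2u_0^{\mathrm T}u_1,\qquad \lambda_2\|u_2\|^2\le\lambda_3\|u_2\|^2+\lambda_0u_0^{\mathrm T}u_2 .$$

Put $c_{ij}=-u_i^{\mathrm T}u_j/(\|u_i\|\|u_j\|)$. The first two inequalities show that $c_{01},c_{02}>0$ and

$$\lambda_2\|u_2\|\ge\frac{\lambda_0\|u_1\|}{c_{01}c_{02}}.$$

Expanding the squared norm of $\sum_{i=0}^2u_i/\|u_i\|$ gives $c_{01}+c_{02}+c_{12}\le3/2$. Substitute $u_0=-u_1-u_2$ in the third inequality. Using the arithmetic–geometric mean inequality in the last step, we obtain

$$(\lambda_3-\lambda_0)\|u_2\|\ge\lambda_2\|u_2\|-\lambda_0c_{12}\|u_1\|\ge\lambda_0\|u_1\|\Big(\frac1{c_{01}c_{02}}+c_{01}+c_{02}-\frac32\Big)\ge\frac32\lambda_0\|u_1\|.$$

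Finally, assumption 4.1(a) gives

$$\|u_2\|\le\alpha_{\max}\|g(z_2)\|\le\alpha_{\max}(\lambda_1+1/\alpha_{\min})\|u_1\|\le(2\alpha_{\max}/\underline\alpha)\|u_1\|.$$

The last two estimates prove the lemma. □

The orbit might still visit several different points at the level $f_*$. Genericity excludes this in the distant past.

**Lemma 4.6.** *In lemma 4.4, let $f$ be generic and $n\ge2$. Then there is a point $\bar z$ such that $z_j=\bar z$ whenever $j$ is sufficiently negative and $f(z_j)=f_*$.*

*Proof.* We first count the free parameters in a piece of the orbit. Fix $a<b\le0$ and put

$$V=\{z_a,\dots,z_b\},\qquad c=|V|-|f(V)|,$$

where sets are counted without repetition. Let $\chi=0$ if $z_b\in\{z_a,\dots,z_{b-1}\}$, and $\chi=1$ otherwise.

Call $(j,i)$ an *interpolation pair* if $a\le j<b$, $i<N_j$ and $t_{j,i+1}\ne\sigma t_{j,i}$. Let $W$ consist of $V$ and the points $w_{j,i}=z_j+t_{j,i}u_j$ of all interpolation pairs, and let $T=|W\setminus V|$. For each $w\in W\setminus V$, select one interpolation pair with $w_{j,i}=w$ and call its $t_{j,i}$ a *parameter*. Let $\mathbb F_0$ be the field generated over $K$ by the $n|V|$ coordinates of the points of $V$ and the $T$ parameters. Put $\mathbb F_1=\mathbb F_0(\lambda_a)$.

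All points of $W$ have coordinates in $\mathbb F_0$. Every $t_{j,i}$ with $a\le j<b$ also lies in $\mathbb F_0$. For an interpolation pair this follows from $t_{j,i}u_j=w_{j,i}-z_j$ and $u_j\ne0$. For the others it follows from $t_{j,N_j}=1$ and $t_{j,i}=t_{j,i+1}/\sigma$. Lemma 4.4(b) now shows that

$$\lambda_j\in\mathbb F_0(\lambda_{j-1}),\qquad a<j<b. \tag{4.5}$$

Thus $\mathbb F_1$ contains $\lambda_j$ and the coordinates of $g(z_j)$ for $a\le j<b$. By (4.3), adjoining the $|V|-c$ values in $f(V)$ gives a field containing $f(W)$. To obtain all the numbers in (4.1), it remains to adjoin $T+\chi$ gradients. Therefore

$$(n+1)(|V|+T)\le\operatorname{td}\mathbb F_1+|V|-c+n(T+\chi).$$

Since $\mathbb F_1$ has $n|V|+T+1$ generators, we get

$$n|V|+T+c-n\chi\le\operatorname{td}\mathbb F_1\le n|V|+T+1. \tag{4.6}$$

In particular $c\le n+1$ for every piece. So the points $z_j$, $j\le0$, include at most $n+2$ distinct points at the level $f_*$. It suffices to show that two of them cannot both occur infinitely often.

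Suppose that they do. Choose $a<q<b\le0$ with $z_a=z_q=z_b$ and with both points in $V$. Then $\chi=0$ and $c\ge1$. By (4.6), the $n|V|+T+1$ generators of $\mathbb F_1$ are algebraically independent over $K$. Hence $\lambda_a\notin\mathbb F_0$. Also, since $n\ge2$, no three distinct points of $V$ are collinear.

The points $z_{a+1}$ and $z_{q+1}$ of $V$ lie on the open ray from $z_a$ in the direction $-g(z_a)$. So they coincide, and $\lambda_q=\lambda_a$. If (4.2) were strict for some $a<j\le q$, then $\lambda_j\in\mathbb F_0$, and (4.5) would give $\lambda_a=\lambda_q\in\mathbb F_0$. Thus equality holds for all these $j$. Multiplying the equalities yields, for $Q=I$,

$$\prod_{j=a+1}^{q}u_{j-1}^{\mathrm T}Q\big(u_{j-1}/t_{j,1}+u_j\big)=\prod_{j=a+1}^{q}u_{j-1}^{\mathrm T}Qu_{j-1}. \tag{4.7}$$

Let $A$ be an invertible rational $n\times n$ matrix. By algebraic independence, there is a $K$-automorphism of $\mathbb F_0$ that sends each $v\in V$ to $Av$ and fixes the parameters. It sends every $w\in W$ to $Aw$, and $u_j$ to $Au_j$ for $a\le j<b$. Applying it to $t_{j,i}u_j=w_{j,i}-z_j$ shows that it fixes $t_{j,i}$ for every interpolation pair. It therefore fixes all $t_{j,i}$ with $a\le j<b$.

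Applying the automorphism to (4.7) with $Q=I$ gives (4.7) with $Q=A^{\mathrm T}A$. Such matrices are dense in the positive definite cone. So (4.7) is a polynomial identity in the entries of a symmetric matrix $Q$.

Both sides are products of linear forms in $Q$, and the right side is not zero. Put $v=u_a/t_{a+1,1}+u_{a+1}$. By unique factorization, the form $u_a^{\mathrm T}Qv$ is proportional to some $u_i^{\mathrm T}Qu_i$. Equivalently, $u_av^{\mathrm T}+vu_a^{\mathrm T}$ is proportional to $u_iu_i^{\mathrm T}$. The former matrix has rank two if $u_a$ and $v$ are linearly independent. Hence $v$, and with it $u_{a+1}$, is parallel to $u_a$. Then $z_a,z_{a+1},z_{a+2}$ are three distinct collinear points of $V$, a contradiction. □

**Theorem 4.7.** *Let $n\ge2$ and $L\le3$, and let $f$ be generic. Take any $x_1$ and $\alpha_1^{(1)}\in[\alpha_{\min},\alpha_{\max}]$. If $\Omega$ is bounded and assumption 4.1 holds, then algorithm 2.1, in exact arithmetic, either stops at a stationary point or generates a sequence that converges to a stationary point.*

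*Proof.* Suppose that the run is infinite and (3.2) fails. By lemmas 4.4(a) and 4.6, any three consecutive sufficiently negative indices include one with $z_j=\bar z$. Three consecutive points are distinct, so there is $j_0\le0$ with $z_{j_0-3i}=\bar z$ for all $i\ge0$. Lemma 4.5 gives

$$\lambda_{j_0}\ge\kappa^i\lambda_{j_0-3i}\ge\kappa^i/\alpha_{\max}\qquad\text{for all } i,$$

which is impossible. This proves (3.2), and so $s_k\to0$.

The values $f_k$ converge. If there are infinitely many resets, this is part of theorem 3.2. Otherwise it follows from $s_k\to0$, since the records have bounded gaps and their values converge.

All cluster points of $\{x_k\}$ are therefore stationary and have the same value. If two of them were distinct, the field in (4.1) for this pair would have transcendence degree at most $2n+1<2(n+1)$. So the bounded sequence $\{x_k\}$ has a single cluster point. □

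## 5. Counterexamples

We now show that the bounds on $L$ in theorems 3.2 and 4.7 cannot be raised. Assume that

$$M\ge4,\qquad \delta\le\tfrac12,\qquad \gamma_2\ge1+6\delta,\qquad \alpha_{\min}\le\tfrac1{10},\qquad \alpha_{\max}\ge2. \tag{5.1}$$

These conditions hold for the values in [7]: $M=8$, $\delta=10^{-4}$, $\gamma_2=P/M=5$, $\alpha_{\min}=10^{-30}$ and $\alpha_{\max}=10^{30}$.

Up to scaling, the four-cycle below is that of Burdakov, Dai and Huang [4]. Garijo and Jarque [8] showed that a secant four-cycle can be made attracting by prescribing derivatives. Attraction alone is not enough here. To prevent resets, we arrange for the low values to decrease and the highest value to increase as the cycle is approached.

**Theorem 5.1.** *Let $n\ge1$ and assume (5.1). There is $f^0\in C^\infty(\mathbb R^n)$ with $\frac19I\preceq\nabla^2f^0\preceq9I$, a neighbourhood $\mathcal H$ of $0$ in $C_b^2$, and a nonempty open set of initial data $(x_1,\alpha_1^{(1)})$ from which algorithm 2.1 accepts every first trial and has $\|g_k\|\ge1$ for all $k$, in each of the following cases:*

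(a) *$L\ge2$ and $f=f^0$;*

(b) *$L\ge4$ and $f=f^0+h$ with any $h\in\mathcal H$.*

*All these functions satisfy $\frac1{10}I\preceq\nabla^2f\preceq10I$, and hence assumption 4.1(a).*

*Proof.* *The function.* Let $\tau=(\sqrt5-1)/2$, so that $\tau^2=1-\tau$ and $\tau^3=2\tau-1$. We construct a smooth $\varphi:\mathbb R\to\mathbb R$ whose derivative $\psi$ satisfies $\frac19\le\psi'\le9$, with the following data.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\zeta_k$ | $1$ | $\tau^3$ | $-1$ | $-\tau^3$ |
| $\varphi(\zeta_k)$ | $1.4$ | $0$ | $1.1$ | $0$ |
| $\psi_k=\psi(\zeta_k)$ | $2$ | $2\tau$ | $-2$ | $-2\tau$ |
| $\psi_k'=\psi'(\zeta_k)$ | $1$ | $\tau^{-2}$ | $2$ | $\tau^{-4}$ |

Take $\psi$ affine near each $\zeta_k$ and outside $[-1,1]$. On each of the three intervals between the points, the smooth functions with these endpoint germs and slope bounds form a convex set. Its uniform closure contains the two broken lines that join the endpoint values by one piece of slope $9$ and one of slope $\frac19$. So $\int\psi$ can take any value strictly between the integrals of these broken lines.

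On the middle interval this range contains $0$, the integral of the chord. On each outer interval, $|\int\psi|$ can take any value strictly between $2\tau-1.6\tau^4<1.01$ and $2\tau+1.6\tau^4>1.46$. Hence $\varphi$ exists. Put

$$f^0(x)=\varphi(x^{(1)})+\tfrac12\sum_{i=2}^n(x^{(i)})^2,$$

extend the table with period four, and let $e_1$ be the first coordinate vector.

The slope $\mu_k$ of the chord of $\psi$ between $\zeta_k$ and $\zeta_{k+1}$ is $1$ for odd $k$ and $\tau^{-2}$ for even $k$. In both cases $\zeta_{k+2}=\zeta_{k+1}-\psi_{k+1}/\mu_k$. Thus $x_k=\zeta_ke_1$ is a cycle of (1.2), on which

$$\alpha_k\in\{1,\tau^2\},\qquad \alpha_k\|g_k\|^2=4\tau^2<1.6,\qquad \|g_k\|\ge2\tau>1. \tag{5.2}$$

*The linearization.* Perturb the pair $(x_1,x_2)$ in (1.2). To first order, components orthogonal to $e_1$ do not affect the stepsizes and are multiplied by $1-\alpha_k$. They vanish from $k=3$ on, because $\alpha_2=1$. Differentiating the secant formula shows that the $e_1$-components $v_k$ satisfy

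$$v_{k+2}=\frac{\psi_{k+1}(1-\psi_k'/\mu_k)v_k-\psi_k(1-\psi_{k+1}'/\mu_k)v_{k+1}}{\psi_{k+1}-\psi_k}.$$

With the data in the table this reads

$$v_3=-\tau^{-3}v_2,\quad v_4=\tau^5v_3,\quad v_5=\tau^{-1}v_3+\tau^{-2}(1-\tau^{-4})v_4,\quad v_6=-v_4+\tau^3v_5. \tag{5.3}$$

Hence $v_k=b_kv_2$ for $k\ge2$, where

$$(b_2,b_3,b_4,b_5)=(1,-\tau^{-3},-\tau^2,-1),\qquad b_{k+4}=\tau^4b_k.$$

The first-order change in $f_k$ is $d_kv_2$ with $d_k=\psi_kb_k$. In particular,

$$(d_2,d_4,d_6,d_8)=(2\tau,2\tau^3,2\tau^5,2\tau^7),\qquad d_5=-2,\qquad d_9=-2\tau^4. \tag{5.4}$$

*An invariant cone.* For $f=f^0+h$, let $\Phi_h$ be the map $(x_1,x_2)\mapsto(x_5,x_6)$ defined by (1.2). Near the cycle, this map and its derivative are jointly continuous in the point and in small $h\in C_b^2$. At the cycle, $D\Phi_0$ has only the eigenvalues $\tau^4$ and $0$. The implicit function theorem therefore gives a four-cycle $\bar x_k(h)$, continuous in $h$, with $\bar x_k(0)=\zeta_ke_1$.

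Write $(x_1,x_2)=(\bar x_1(h),\bar x_2(h))+w$, where $w=(w_1,w_2)$. Put $|w|=\max\{\|w_1\|,\|w_2\|\}$ and $t(w)=e_1^{\mathrm T}w_2$. As $(h,w)\to0$, the mean value theorem gives

$$x_k=\bar x_k(h)+b_kt(w)e_1+o(|w|)\quad(3\le k\le9),$$

$$f_k=f(\bar x_k(h))+d_kt(w)+o(|w|)\quad(2\le k\le9).$$

Let $\mathcal C=\{w:\ |w|<10\,t(w)<\rho\}$. After four steps, a displacement $w\in\mathcal C$ becomes $w'=t(w)(-e_1,\tau^4e_1)+o(t(w))$. Since $\frac1{10}<\tau^4<\frac12$, for small $\rho$ and $h$ we have $w'\in\mathcal C$ and $t(w')\le t(w)/2$. By (5.4), for small $\rho$ and $h$ every $w\in\mathcal C$ also gives

$$f_6<f_2,\quad f_8<f_4,\quad f_9>f_5,\qquad\text{and}\qquad f_2>f_4>f_6\ \text{ if } h=0. \tag{5.5}$$

*The starting point.* We have $\psi(x)=x+1$ for $x\ge1$. Define $X\in(1,1.37)$ by $(X+1)^2=4+3.2\delta$. Then

$$\varphi(X)=R:=1.4+1.6\delta .$$

For $h=0$ take $x_1=Xe_1$ and $\alpha_1=(X-\zeta_2-t)/(X+1)$, so that $x_2=(\zeta_2+t)e_1$, and continue by (1.2).

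The points $(X,\psi(X))$ and $(\zeta_2,\psi_2)$ both lie on the line $y=x+1$. So for $t=0$ the sequence follows the cycle from $k=2$ on. The derivative of $x_3$ at $t=0$ is $\theta b_3e_1$, where

$$\theta=\frac{\tau^2(X+1)}{X-\tau^3}\in(0,1).$$

The formula for $v_4$ in (5.3) does not involve $v_2$. Hence $x_k=(\zeta_k+\theta b_kt)e_1+o(t)$ for $3\le k\le9$.

Fix a small $t>0$. Then the displacement of $(x_5,x_6)$ lies in the open set $\mathcal C$, and $f_2>f_4>f_6>f_8$ and $f_5<f_9$. These finitely many strict conditions persist under small changes of $(h,x_1,\alpha_1)$. Applying (5.5) to the successive pairs $(x_{4j+1},x_{4j+2})$, $j\ge1$, we obtain

$$f_{k+4}<f_k\quad(k\text{ even}),\qquad f_5<f_9<f_{13}<\cdots, \tag{5.6}$$

and, when $h=0$,

$$f_2>f_4>f_6>\cdots. \tag{5.7}$$

Choose first $\rho$, then $t$, and then the neighbourhood of $(h,x_1,\alpha_1)$ small enough. In this way $f_1$ is as close to $R$ as we wish, and $x_k,f_k,g_k,\alpha_k$ are as close as we wish to their values on the original cycle, uniformly in $k\ge2$. We may therefore check the remaining strict inequalities at those values. We also take $\mathcal H$ small enough for the stated Hessian bounds.

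*The line search.* We show by induction that algorithm 2.1 with $\alpha_1^{(1)}=\alpha_1$ generates this sequence without any reset, so that $r_k=f_1$ for all $k$.

All the stepsizes lie in $(\frac1{10},2)$, so Step 5 does not alter them. The test (2.1) holds at $k=1$ because $\delta(X+1)(X-\tau^3)<2.7\delta<R$. It holds at $k\ge2$ because $1.4+4\tau^2\delta<R$, by (5.2).

Consider Step 2(i). The values at odd indices exceed $1$, while those at even indices are near $0$. In case (a), every even index is a record by (5.7), so $l\le1<L$.

In case (b), the indices $2$ and $4$ are records. Any block of four consecutive indices starting at $5$ or later contains an index from each of the two even residue classes modulo $4$. By (5.6), the least value in the block is below all values preceding the block. So the block contains a record, and $l\le3<L$.

Consider Step 2(ii). If $p>P$, then $k>M+1$. The window defining $m_k$ thus excludes the index $1$ and, as $M\ge4$, contains an index congruent to $1$ modulo $4$. If $k\equiv1\pmod 4$, then $m_k=f_k$ by (5.6), and there is no reset. Otherwise $m_k-f_k$ is close to some $D\in\{0.3,\,1.4\}$, while $f_{\rm r}-f_k$ is close to

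$$D+1.6\delta<(1+6\delta)D\le\gamma_2D.$$

Again there is no reset. This completes the induction, and $\|g_k\|\ge1$ follows from (5.2) and $\psi(X)>2$. □

No trial is rejected, so the example works for every backtracking rule. Replacing $f(x)$ by $\omega^2f(x/\omega)$ and $x_1$ by $\omega x_1$ preserves the Hessian bounds, the stepsizes and the outcome of every test, and multiplies the gradients by $\omega$. A suitable $\omega>0$ therefore gives nonconvergence with the initial stepsize $\alpha_1^{(1)}=1/\|g_1\|_\infty$ used in [7].

## 6. Concluding remarks

For $n\ge2$ and bounded level sets, under assumption 4.1 and conditions (5.1), the behaviour of ATSG in exact arithmetic is as follows.

| | $L=1$ | $L=2,3$ | $L\ge4$ |
|---|---|---|---|
| $g_k\to0$ for every function and starting point | yes | no | no |
| $g_k\to0$ for every generic function and starting point | yes | yes | no |

The two thresholds have a common source. A run can fail only if it improves its best value at least once in every $L$ iterations from some point on. For a generic function, a limiting orbit must then return to a single point within every $L$ steps. The two-point stepsize, even when shortened, cannot sustain returns in two or three steps, but it can in four. For $L=2,3$, our example depends on the coincidence $\varphi(\zeta_2)=\varphi(\zeta_4)$.

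Theorem 5.1 does not contradict the theorem of [7], since the improvements in the example eventually fall below any fixed precision. It shows that the convention cannot simply be deleted from that theorem. We have not determined whether theorem 4.7 extends to $n=1$ or to arbitrary backtracking rules.
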